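# ONE TEST FOR THREE FILTERS: A SHORT PROOF THAT CONVOLUTIONS LET ATTENTION SEE ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax attention head without positional encodings can tell apart all orderings of $L$ linearly independent tokens once a causal convolution is added. The least filter size is $2$ on keys, $2$ on values, and $L$ on queries. The known proof treats these placements separately and recovers the whole ordering from the output in each. We give a shorter proof that needs no such decoding. A single **coincidence test** separates any two given orderings, with the same inequality for all three placements. Because the output is **analytic** in the parameters, one choice of parameters then separates all pairs at once. The argument also gives more: a scalar output suffices, and almost every choice of parameters works.

## 1 INTRODUCTION

An attention head with a fixed query and no positional signal treats its context as a set. Shifting keys or values by one position changes this, since each score is then paired with the value of a neighboring token. Such shifts underlie induction heads (Olsson et al., 2022) and one-layer constructions for associative recall (Xu et al., 2024; Li et al., 2025). In *The Many Faces of Short Convolutions in Transformers*, Anonymous (2027, Proposition 1) determine exactly how long a filter must be for one head to distinguish every ordering of its context.

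Their proof, the only earlier one we know of, spends most of its length on the upper bounds. It arranges for the output to expose one coefficient per token, and then shows that these coefficients determine the permutation. This takes an induction from the first token for keys, an argument from the last token for values, and a base-$(L+1)$ expansion for queries. We replace all three with two short steps.

**Separating one pair.** If the parameters may depend on the two orderings being compared, the head only has to answer one yes-or-no question. Scores and values in $\{0,1\}$ are enough for this, wherever the filter is placed.

**Separating all pairs.** Finitely many nonzero analytic functions have a common point where none vanishes, so the dependence on the pair can be removed. This principle is standard. It is used for multiset functions by Amir et al. (2023), and for attention by Madden et al. (2024) and Nikolaou et al. (2025). The last work is closest in method: it also builds separating parameters from the first mismatch between two sequences. Both attention results concern models with positional embeddings, so they do not cover the present setting, and we use neither.

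**Contributions.** The filter sizes and the lower-bound argument are due to Anonymous (2027). This note adds the following.

- **One argument for three placements.** All the upper bounds follow from the inequality $e/(e+L-1)>1/L$ and the fact that a nonzero analytic function of one variable has isolated zeros.
- **A stronger conclusion.** The result holds for every query, key and value dimension, including $1$, and for almost all parameters.

## 2 PRELIMINARIES

**A single attention head.** The input is a sequence $y_1,\dots,y_{L+1}\in\mathbb R^m$. Matrices $W_Q,W_K\in\mathbb R^{d\times m}$ and $W_V\in\mathbb R^{d_v\times m}$ produce queries $q_j=W_Qy_j$, keys $k_j=W_Ky_j$ and values $v_j=W_Vy_j$. The last position attends to the first $L$ and returns

$$
z=\frac{\sum_{j=1}^{L}e^{s_j}v_j}{\sum_{j=1}^{L}e^{s_j}},\qquad s_j=\frac{q_{L+1}^{\top}k_j}{\sqrt d}. \tag{1}
$$

**Convolutions.** Exactly one of the three streams is filtered. If its matrix is $W$, its $j$th entry $Wy_j$ is replaced by

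$$
\sum_{r=0}^{h-1}c_r\odot Wy_{j-r}, \tag{2}
$$

where $y_j=0$ for $j\le0$ and $\odot$ is the entrywise product. The filter has *size* $h$ if $c_{h-1}\ne0$. A scalar filter with $c_r=1$ and all other coefficients zero is a *delay by $r$*.

## 3 CONVOLUTIONS AND TOKEN ORDER

**Proposition 1.** *Let the context be an ordering of $L\ge2$ fixed, linearly independent embeddings, followed by a fixed nonzero embedding. For any $d,d_v\ge1$, the least filter size at which some choice of parameters gives $L!$ distinct outputs is $2$ for keys, $2$ for values, and $L$ for queries. From that size on, almost every choice of parameters does so.*

Appendix A contains the formal statement and the complete proof.

The idea is to let the scores mark at most one position and the values mark at most one position. The output then exceeds $1/L$ exactly when the two marks coincide. With delayed keys or values, a coincidence can express "token $a$ comes directly before token $b$". With a delayed query, it can express "token $b$ is at position $p$", for any $p\ge2$. Two different orderings always disagree on a statement of each kind.

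## 4 DISCUSSION AND CONCLUSION

**The three placements share one mechanism.** They differ only in how far back the test must look. Checking adjacency takes a delay of $1$, while checking a position takes a delay of up to $L-1$.

**Order sensitivity is generic.** The proof of Anonymous (2027) writes down particular weights, with $d=1$ and $d_v=m\ge L$. Ours does not name a particular choice. It shows that weights drawn from any distribution with a density, such as a Gaussian initialization, succeed with probability one, even when $d_v=1$.

**Future work.** Both proofs concern exact arithmetic. It would be useful to know how far apart the outputs can be kept with bounded weights and a given value dimension.

## A PROOF OF PROPOSITION 1

**Notation.** Let $L\ge2$, let $x_1,\dots,x_L\in\mathbb R^m$ be linearly independent, and let $x_\star\in\mathbb R^m$ be nonzero. Collect the entries of $W_Q,W_K,W_V,c_0,\dots,c_{h-1}$ in a vector $\theta$. It ranges over all of $\mathbb R^N$, including the points where $c_{h-1}=0$. For a permutation $\pi$ of $\{1,\dots,L\}$, write $z_\theta(\pi)$ for the output (1) on the input $x_{\pi_1},\dots,x_{\pi_L},x_\star$. The bracket $[P]$ equals $1$ if $P$ holds and $0$ otherwise.

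**Precise statement of the result.** Fix any $d,d_v\ge1$. Put $h_\star=2$ if the keys or the values are filtered, and $h_\star=L$ if the queries are filtered.

1. If $1\le h<h_\star$, no $\theta$ makes $z_\theta$ injective.
2. If $h\ge h_\star$, there is a $\theta$ with $c_{h-1}\ne0$ that makes $z_\theta$ injective. In fact, Lebesgue-almost every $\theta$ has both properties.

**Lower bounds.** We use the swap of Anonymous (2027). If $h<h_\star$, then either $h=1$ or the filter is on the queries. In both cases $(k_j,v_j)$ is a function of the token at position $j$ alone. Also $h\le L-1$, so $q_{L+1}$ reads only positions at least $L+2-h\ge3$. Swapping the first two tokens therefore just swaps two terms in each sum in (1), and the output is unchanged.

**Upper bounds: one pair.** Let $h\ge h_\star$ and $\pi\ne\sigma$. We find a $\theta$ for which $z_\theta(\pi)$ and $z_\theta(\sigma)$ differ in the first coordinate. It is enough to treat $d=d_v=1$, since in higher dimensions we can pad with zeros and multiply $W_K$ by $\sqrt d$.

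Let $i$ be the first position where $\pi$ and $\sigma$ differ, and let $b=\sigma_i$. Then $b=\pi_p$ for some $p>i$. Let $a=\pi_{p-1}$. The tokens before $b$ in $\sigma$ are $\pi_1,\dots,\pi_{i-1}$, and $a$ is not among them. Thus

$$
\text{in }\sigma,\text{ the token }b\text{ is neither directly after }a\text{ nor at position }p. \tag{3}
$$

By linear independence, there are row vectors $\delta_1,\dots,\delta_L$ with $\delta_tx_u=[t=u]$. Since $x_\star\ne0$, there is a row vector $\delta_\star$ with $\delta_\star x_\star=1$. Choose the projections and the delay from the table below. The delay is at most $h-1$ in every row, because $2\le p\le L$. The last two columns give the resulting scores and values for any permutation $\tau$, with $\tau_0=0$.

| Filtered stream | $W_Q,\ W_K,\ W_V$ | Delay | Score $s_j$ | Value $v_j$ |
|---|---|---|---|---|
| keys | $\delta_\star,\ \delta_a,\ \delta_b$ | $1$ | $[\tau_{j-1}=a]$ | $[\tau_j=b]$ |
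| values | $\delta_\star,\ \delta_b,\ \delta_a$ | $1$ | $[\tau_j=b]$ | $[\tau_{j-1}=a]$ |
| queries | $\delta_b,\ \delta_b,\ \delta_b$ | $L+1-p$ | $[\tau_p=b]\,[\tau_j=b]$ | $[\tau_j=b]$ |

In every row, at most one score and at most one value equal $1$, and the rest are $0$. For $\tau=\pi$ we have $s_p=v_p=1$. For $\tau=\sigma$, (3) shows that no $j$ has $s_j=v_j=1$, so the numerator of (1) is at most $1$, while the denominator is at least $L$. Hence

$$
z_\theta(\pi)=\frac{e}{e+L-1}>\frac1L\ge z_\theta(\sigma). \tag{4}
$$

**Upper bounds: all pairs.** Consider the following finitely many functions of $\theta$: the first coordinate of $z_\theta(\pi)-z_\theta(\sigma)$ for each pair $\pi\ne\sigma$, and the first coordinate of $c_{h-1}$. We need a point where none of them vanishes.

Each such function $f$ is real analytic on $\mathbb R^N$, because scores and values are polynomials in $\theta$ and the denominator of (1) is positive. Each is nonzero at some point $\theta_f$, by (4) for the differences and trivially for $c_{h-1}$. On any line through $\theta_f$, then, $f$ is a nonzero analytic function of one variable, so its zeros on that line are isolated. These lines cover $\mathbb R^N$, so the open set $\{f\ne0\}$ is dense. A finite intersection of dense open sets is nonempty, and any point of it is the required $\theta$. This completes the proof of the proposition as stated by Anonymous (2027).

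For the additional "almost every" claim, a real analytic function on $\mathbb R^N$ that is not identically zero vanishes only on a set of Lebesgue measure zero (Mityagin, 2020). The parameters that fail therefore lie in a finite union of null sets. $\blacksquare$
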